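# Cavity analysis of the number of energy observations needed to find the ground state of the Sherrington–Kirkpatrick spin glass

Claude

*Autonomous unpublished manuscript*

## Abstract

When an Ising cost function is accessible only through its values, one can estimate all $N(N-1)/2$ couplings and then optimize. It is natural to hope that far fewer observations suffice if only the ground state is wanted. We prove that, for the zero-field Sherrington–Kirkpatrick model with Gaussian couplings, no power of $N$ can be saved. For every fixed $c>0$, an algorithm that observes at most $N^{2-c}$ energy values finds a ground state with probability tending to zero. The algorithm may be adaptive, randomized and computationally unlimited, and may observe arbitrary linear functions of the couplings. More generally, $M$ observations do not suffice to come within an energy $\Delta$ of the optimum if $(1+\Delta)\sqrt M\le N^{1-c}$, in units where the optimum is of order $N$. The proof uses a zero-temperature cavity argument to show that the pair products of the low-lying states cannot all be close to one low-dimensional subspace.

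## I. Introduction

Annealing machines and other Ising solvers take coupling constants as their input. In many applications the couplings are unknown, and the cost function can only be evaluated, at a high price, on chosen configurations. Takahashi et al. [1] proposed to reconstruct the couplings from such energy values by compressed sensing, and located the reconstruction limit by the replica method. They closed with the suggestion that the ground state might be found directly, from a small number of observations, while the estimation is still in progress.

Black-box optimization methods follow this route by choosing each configuration in the light of the earlier values [2–4]. Morita, Nishikawa and Ohzeki [5] tested such methods on the Sherrington–Kirkpatrick (SK) model. Their best method needed about $N^{z}$ evaluations, with $z=2.12(3)$. They expected the optimal exponent to be $z=2$, because the model has order $N^2$ couplings.

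Counting couplings does not settle the matter, since the ground state consists of only $N-1$ bits. In several related problems, optimization is much cheaper than estimation.

- A minimum cut can be found from $N^{1+o(1)}$ cut values [6].
- For the spherical SK model, the Lanczos method reaches any inverse-polynomial accuracy with $N^{1/3+o(1)}$ matrix–vector products, that is, $N^{4/3+o(1)}$ linear observations.
- For the Ising SK model itself, message passing attains any fixed relative accuracy with $O(N)$ linear observations [7, 8]. This assumes the absence of an overlap gap, for which proofs were recently reported [9].

The known lower bounds concern other settings. For exact maximum cut in the worst case, Plevrakis, Ragavan and Weinberg [10] proved that deterministic algorithms need order $N^2$ cut values. They left the randomized complexity between nearly linear and quadratic. Specially constructed instances give a nearly quadratic bound in distributed computation [11]. For Gaussian disorder, there are bounds for Lipschitz algorithms at extensive energy scales [12], and logarithmic bounds on the number of matrix–vector products for eigenvectors [13]. To our knowledge, no bound of the form $N^{1+c}$ was known for the SK ground state.

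In the present study, we prove that the optimal exponent is $z=2$ for the Gaussian SK model in zero field. We first show that a successful algorithm would confine the pair products $(\sigma_i\sigma_j)$ of all low-lying states to the vicinity of one low-dimensional subspace. We then show that no such subspace exists. The relevant states lie within an arbitrarily small power of $N$ of the optimum, so results on multiple valleys at extensive energy scales [14] do not apply.

Several ideas come from earlier work. Our first step is an average-case counterpart of the cut dimension [10, 15], and uses a rescaling of the disorder as in Chatterjee's fluctuation bounds [16]. Our estimate on level crossings follows the physical picture of the pseudogap and of equilibrium avalanches [17, 18]. We also use a decomposition of measures of the pinning type [19], and moment matching as in statistical-query lower bounds [20].

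Section II formulates the problem and states the results. Section III derives them from a cavity inequality, which is proved in Sect. IV. Section V discusses what remains open. The appendices prove three auxiliary estimates.

## II. Ground-state search from observations

Let $d=N(N-1)/2$, and let $J\in\mathbb R^d$ have independent standard Gaussian components. For $\sigma\in\{\pm1\}^N$ we define

$$
\phi(\sigma)=\Big(\frac{\sigma_i\sigma_j}{\sqrt N}\Big)_{i<j},\qquad H_J(\sigma)=\langle J,\phi(\sigma)\rangle,
$$

$$
F(J)=\max_\sigma H_J(\sigma),\qquad \Gamma_J(\sigma)=F(J)-H_J(\sigma).
$$

Up to sign and normalization, this is the model of Ref. [1] with density $\rho=1$. With our sign, a ground state is a maximizer and $\Gamma_J$ is the excitation energy. The ground state is almost surely unique up to a global flip. We fix its sign by a fair coin.

An *observation* returns the exact value of $\langle J,v\rangle$ for a chosen $v\in\mathbb R^d$. The choice $v=\phi(\sigma)$ gives an energy value. An *algorithm* chooses each $v$, and finally an output $\sigma_{\rm out}$, as a measurable function of the earlier answers and of independent random numbers.

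**Theorem 1.** *Fix $c>0$. Let $M\ge1$ and $\Delta\ge0$ satisfy*

$$(1+\Delta)\sqrt M\le N^{1-c}.$$

*Then, uniformly over algorithms making at most $M$ observations,*

$$\mathbb P\big(\Gamma_J(\sigma_{\rm out})\le\Delta\big)\to0\qquad(N\to\infty).$$

Taking $\Delta=0$ gives three consequences, for any fixed positive success probability.

1. Finding the ground state requires $N^{2-o(1)}$ energy values. The vectors $\phi(\sigma)$ span $\mathbb R^d$, so $d$ values suffice. The optimal exponent is therefore 2.
2. A method that accesses $J$ only through matrix–vector products needs $N^{1-o(1)}$ of them. Single-spin Monte Carlo methods need $N^{2-o(1)}$ attempted updates, because each update observes one local field.
3. An algorithm that works for every $J$ with at most $n\le d$ nonzero couplings needs $n^{1-o(1)}$ observations as $n\to\infty$. To see this, place an SK model on $\lfloor\sqrt{2n}\rfloor$ sites. Since $L_1$-norm minimization recovers any given such $J$ from $O(n\ln N)$ random energy values [21], it is optimal for worst-case ground-state search up to a factor $N^{o(1)}$.

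Theorem 1 is deduced from the following property of the energy landscape.

**Theorem 2.** *Fix $c>0$. With probability tending to one, for every subspace $V\subset\mathbb R^d$ with $\dim V\le N^{2-c}$ there is a configuration $\sigma$ such that*

$$\Gamma_J(\sigma)\le N^c,\qquad \operatorname{dist}(\phi(\sigma),V)^2>N^{1-c}.$$

Both theorems become stronger as $c$ decreases, so we assume $c<1/2$.

We identify vectors in $\mathbb R^d$ with symmetric matrices having zero diagonal. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\Pi_V$ is the orthogonal projector onto $V$. We write $\hat\sigma=\sigma/\sqrt N$. For the overlap $R=\langle\hat\sigma,\hat\sigma'\rangle$,

$$|\phi(\sigma)|^2\le N/2,\qquad |\phi(\sigma)-\phi(\sigma')|^2=N(1-R^2).$$

The symbol $\gamma$ denotes the standard Gaussian measure or density, and $\gamma_s$ its translate with mean $s$. Positive constants $C$ and $c_0$ may change from line to line. A quantity is *negligible* if it is smaller than every negative power of $N$. We set

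$$\ell=\ln N,\qquad L=\ell^3 .$$

We use Gaussian concentration and isoperimetry, the Sudakov and Sudakov–Fernique inequalities, and the fact that convolution preserves log-concavity [22]. We also use the standard facts that $c_0N\le\mathbb EF\le CN$ and that $\mathbb P(\|J\|>3\sqrt N)$ is negligible.

## III. Cavity analysis

### A. Theorem 2 implies Theorem 1

We may fix the random numbers of the algorithm. After adding an observation of the output energy and orthonormalizing, it observes $m=M+1$ orthonormal vectors whose span $V$ contains $\phi(\sigma_{\rm out})$. Put $U=V^\perp$. By successive conditioning, the answers form a standard Gaussian vector $y\in\mathbb R^m$. Given $y$, the vector $\Pi_UJ$ is standard Gaussian on $U$.

We strengthen the observed part of the couplings:

$$J'=J+\theta\,\Pi_VJ,\qquad \theta=N^{-c/4}/\sqrt M .$$

Consider the algorithm that divides each answer by $1+\theta$ before using it. On $J'$, it chooses the same vectors and receives the answers $(1+\theta)y$. The unobserved part is still conditionally standard Gaussian. By Pinsker's inequality, the total variation distance between the law of $J'$ and $\gamma$ is therefore at most $\theta\sqrt m\to0$. Hence Theorem 2 also holds for $J'$.

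Let $\mathcal S$ be the event $\Gamma_J(\sigma_{\rm out})\le\Delta$. Put $E_1=H_J(\sigma_{\rm out})$, $u=N^{c/8}$ and $B=N^{1-c/2}$, so that $(u+\Delta)/\theta\le B$. The set

$$\mathcal K=\{\sigma:\langle\Pi_VJ,\phi(\sigma)\rangle\ge E_1-B\}$$

is determined by $y$. On $\mathcal S$, it contains every $\sigma$ with $\Gamma_{J'}(\sigma)\le u$, because such a configuration satisfies

$$E_1+\Delta+\theta\langle\Pi_VJ,\phi(\sigma)\rangle\ge H_{J'}(\sigma)\ge(1+\theta)E_1-u .$$

On $\mathcal S$ we also have $\max_{\mathcal K}\langle\Pi_UJ,\phi\rangle\le B+\Delta\le2B$. Let $w$ be the conditional mean of this maximum given $y$. Gaussian concentration gives $\mathbb P(\mathcal S,\ w>3B)\le e^{-B^2/N}\to0$.

Take an independent standard Gaussian $J''$ and define

$$G=\mathbb E_{J''}\max_{\mathcal K}H_{J'+B^{-1/2}\Pi_UJ''}-\max_{\mathcal K}H_{J'}\ \ge0 .$$

Given $y$, the added noise has the same effect in law as multiplying $\Pi_UJ$ by $\sqrt{1+1/B}$. Hence $\mathbb E[G\mid y]\le w/(2B)$. By Markov's inequality, $G\le u$ on $\mathcal S$, apart from an event of probability $o(1)$.

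Let $\sigma^*$ be a ground state of $J'$, and let $\Gamma_{J'}(\sigma)\le u$. On $\mathcal S$, both configurations belong to $\mathcal K$. Keeping only these two in the first maximum gives

$$G\ge\frac{|\Pi_U(\phi(\sigma)-\phi(\sigma^*))|}{\sqrt{2\pi B}}-u .$$

Thus, with probability at least $\mathbb P(\mathcal S)-o(1)$, every such $\phi(\sigma)$ has squared distance at most $8\pi u^2B=8\pi N^{1-c/4}$ from $V+\mathbb R\phi(\sigma^*)$. This space has dimension at most $M+2$. Theorem 2 with exponent $c/8$ now gives $\mathbb P(\mathcal S)\to0$. ∎

### B. Cavity inequality

We generate low-lying states by a weak perturbation of the couplings. Fix $\kappa\in(0,1)$. Let $Y,Z\in\mathbb R^d$ be independent standard Gaussian vectors, and set

$$K=N^\kappa,\qquad t=K/N,\qquad X=Y+\sqrt t\,Z .$$

Let $\tau$ be the ground state of $H_Y$. The vectors

$$J=\frac{X}{\sqrt{1+t}},\qquad \tilde J=\frac{\sqrt t\,Y-Z}{\sqrt{1+t}}\tag{1}$$

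are independent and standard Gaussian. Since $Z$ is independent of $\tau$,

$$\mathbb E\,\Gamma_J(\tau)=\big(1-(1+t)^{-1/2}\big)\,\mathbb EF\le CK .\tag{2}$$

We now add a site $0$ with independent standard Gaussian couplings $g\in\mathbb R^N$. Write $z(\sigma)=\langle g,\hat\sigma\rangle$. Let $(\tau^+,\tau_0^+)$ be the ground state of $H_Y(\sigma)+\sigma_0z(\sigma)$, which is an SK model on $N+1$ sites. Finally, let $\xi$ be any auxiliary variable independent of everything above.

**Proposition 1 (cavity inequality).** *There is a random variable $\Omega\in[0,1]$ with $\mathbb E\Omega\to1$ and the following property. Let $\mathcal A\subset\{\pm1\}^N$ depend on $(X,\xi)$. Let $P(\sigma,\sigma_0)$ be a multilinear polynomial of degree at most 3, whose coefficients depend on $(X,g,\xi)$ and have absolute value at most $N$. Then, for either sign and uniformly in $\mathcal A$ and $P$,*

$$
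\big|\mathbb E\big[\Omega\,1_{\mathcal A}(\tau)P(\tau,\pm1)\big]\big|\le N^{o(1)}\,\mathbb E\big[1_{\mathcal A}(\tau^+)\,|P(\tau^+,\tau_0^+)|\big]+N^{-1}.\tag{3}
$$

In the enlarged system, spin $0$ is determined by the other spins. Equation (3) implies that this dependence cannot be expressed accurately by a polynomial of low degree: a polynomial that nearly vanishes at the correct value of the spin has a small average at both values.

### C. Proof of Theorem 2

**Proposition 2.** *Fix $c\in(0,1)$, and let the subspaces below depend on $(X,\xi)$.*

*(a) If $W\subset\mathbb R^N$ has dimension at most $N^{1-c}$, then $\mathbb P(\operatorname{dist}(\hat\tau,W)^2\le N^{-c})\to0$.*

*(b) If $V\subset\mathbb R^d$ has dimension at most $N^{2-c}$, then $\mathbb P(\operatorname{dist}(\phi(\tau),V)^2\le N^{1-c})\to0$.*

*Proof.* In either case, let $\mathcal A(X,\xi)$ be the set of configurations that satisfy the distance bound. For a configuration $\boldsymbol\sigma$ on $N+1$ sites, put $\varphi(\boldsymbol\sigma)=(\sigma_i)_i$ in case (a) and $\varphi(\boldsymbol\sigma)=(\sigma_i\sigma_j)_{i<j}$ in case (b).

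We first construct a subspace that treats all $N+1$ sites alike. Extend $X$ to a matrix $\mathbf X$ on $N+1$ sites by the row $g+\sqrt t\,g'$, where $g'$ is an independent standard Gaussian vector. A *view* consists of a uniformly chosen omitted site, a uniform ordering of the other $N$ sites, and a fresh copy of $\xi$. Applying the given rule to the corresponding minor of $\mathbf X$ produces a subspace and a set $\mathcal A$. The view *accepts* $\boldsymbol\sigma$ if the restriction of $\boldsymbol\sigma$ lies in this set. We enlarge the subspace of the view by all coordinates of $\varphi$ that involve the omitted site.

Take $n=\lceil N^{c/2}\rceil$ independent views, and let $\Pi$ be the projector onto the sum of their subspaces. Put $r=(I-\Pi)\varphi(\boldsymbol\sigma)$ and

$$P_i(\boldsymbol\sigma)=r_i\ \ \text{in case (a)},\qquad P_i(\boldsymbol\sigma)=\frac1N\sum_{j\ne i}\sigma_jr_{ij}\ \ \text{in case (b)}.$$

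The average of $P_i^2$ over $i$ is at most 1. It is at most $2N^{-c}$ if one of the $n$ views accepts $\boldsymbol\sigma$.

Now let $\boldsymbol\sigma=(\tau^+,\tau_0^+)$ and draw one more view, with omitted site $i$. By exchangeability, the probability that it is the only accepting view is at most $1/n$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[|P_i(\boldsymbol\sigma)|\,;\ \text{the new view accepts}\big]\le\sqrt2N^{-c/2}+n^{-1/2}\le3N^{-c/4}.$$

By permutation symmetry, the same bound holds when the new view omits site $0$ and keeps the natural order.

The polynomial $P_0$ is admissible in Proposition 1, with $g'$ and the $n$ views included in the auxiliary variable. Moreover, $P_0(\tau,1)-P_0(\tau,-1)=2(1-q)$, where

$$q=\Pi_{00}\ \ \text{in case (a)},\qquad q=\hat\tau^{\mathsf T}\Pi^0\hat\tau\ \ \text{in case (b)}.$$

Here $\Pi^0=(\Pi_{0j,0k})_{j,k}$ satisfies $0\preceq\Pi^0\preceq I$. Using both signs in Eq. (3), we obtain

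$$\mathbb E\big[\Omega\,1_{\mathcal A}(\tau)(1-q)\big]\le N^{-c/4+o(1)}.\tag{4}$$

In case (a), symmetry gives $\mathbb Eq=\mathbb E\operatorname{tr}\Pi/(N+1)\le CN^{-c/2}$. Equation (4) then proves (a).

In case (b), symmetry gives $\mathbb E\operatorname{tr}\Pi^0=2\,\mathbb E\operatorname{tr}\Pi/(N+1)\le CN^{1-c/2}$. Let $W$ be spanned by the eigenvectors of $\Pi^0$ with eigenvalue at least $1/2$. Then $\dim W\le N^{1-c/5}$ with probability tending to one, and $\operatorname{dist}(\hat\tau,W)^2\le2(1-q)$. By Eq. (4), this squared distance is at most $N^{-c/5}$ with probability at least $\mathbb P(\tau\in\mathcal A)-o(1)$. The space $W$ depends only on $X$ and on variables independent of $(Y,Z,\tau)$. Part (a) with exponent $c/5$ therefore proves (b). ∎

Suppose that Theorem 2 fails with probability bounded away from zero along a subsequence. On the failure event, choose $V(J)$ measurably from a countable dense family of subspaces, allowing the squared distance $2N^{1-c}$. Take $\kappa=c/2$. By Eq. (2), $\Gamma_J(\tau)\le N^c$ with probability tending to one. This contradicts Proposition 2(b) with exponent $c/2$. ∎

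## IV. Verification of the cavity inequality

### A. Auxiliary estimates

The cones $\mathcal C_\sigma=\{J:\Gamma_J(\sigma)=0\}=\mathcal C_{-\sigma}$ tile $\mathbb R^d$. Across each facet, the ground state changes by flipping a set $T$ with $|T|\le N/2$. Let $\nu_k$ be the surface integral of the density $\gamma$ over all facets with $k/2<|T|\le k$. Put $\Lambda_k=\ln(eN/k)$.

**Lemma 1.** *For $1\le k\le N$, we have $\nu_k\le C\sqrt N\Lambda_k^{3/2}$. In particular, the total Gaussian area of the facets is at most $C\sqrt N\ell^{5/2}$.*

**Lemma 2.** *For $b\ge1$, the nonnegative function*

$$\chi_b(J)=\mathbb E_g\max_\sigma\big[z(\sigma)-\Gamma_J(\sigma)/b\big]$$

*satisfies $\mathbb E\chi_b\le Cb$.*

**Lemma 3.** *Let $\mathcal N$ be a nonempty set of at most $e^{\sqrt K}$ unit vectors in $\mathbb R^N$, depending on $X$. If $\epsilon=\epsilon_N\to0$, then $\mathbb P(\operatorname{dist}(\hat\tau,\mathcal N)\le\epsilon)\to0$.*

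The proofs are given in the appendices. We introduce the weight and the threshold

$$\omega=\omega(Y)=\big(1-\chi_2(Y)/\ell^{0.4}\big)_+,\qquad h_0=3\ell^{0.4}.$$

Lemma 2 gives $\mathbb E\omega\to1$. On each cone, $\chi_2$ is convex and $\sqrt N$-Lipschitz, so $\omega$ is log-concave and $\sqrt N$-Lipschitz there.

We also define the linear map $A_\sigma:\mathbb R^N\to\mathbb R^d$ by

$$(A_\sigma g)_{ij}=(\sigma_ig_j+g_i\sigma_j)/N .$$

It satisfies $\|A_\sigma\|^2\le2/N$ and $A_\sigma^{\mathsf T}Y=Y\sigma/N$.

### B. Attaching the new spin

Subtracting $A_\tau g$ from the couplings cancels the field of the new spin near $\tau$. This allows us to attach the spin without changing the ground state.

**Lemma 4.** *For any function $0\le\Xi\le N^5$, up to a negligible error,*

$$\mathbb E\big[\omega\,\Xi(X-A_\tau g,g,\tau)\,;\ z(\tau)>h_0\big]\le N^{o(1)}\,\mathbb E\big[\Xi(X,g,\tau^+)\,;\ \tau_0^+=1\big].$$

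*Proof.* Let $a=\ell^{0.9}$ and put

$$Y'=Y-A_\tau g+\frac{2a}N\phi(\tau),\qquad Z'=Z-\frac{2a}{N\sqrt t}\phi(\tau).$$

Then $Y'+\sqrt tZ'=X-A_\tau g$. With $R=\langle\hat\sigma,\hat\tau\rangle$, we have $H_{Y'}(\sigma)=H_Y(\sigma)-Rz(\sigma)+aR^2+\text{const}$. In the system with couplings $(Y',g)$, the energy of $(\tau,1)$ therefore exceeds that of $(\sigma,1)$ by

$$\Gamma_Y(\sigma)+(1-R)\big[a(1+R)-z(\sigma)\big].\tag{5}$$

Suppose that $\omega>0$, so that $\chi_2(Y)<\ell^{0.4}$. By concentration in $g$, outside an event of negligible probability,

$$\max_\sigma\big[z(\sigma)-\Gamma_Y(\sigma)/2\big]\le2\ell^{0.55},$$

$$\max_{R\ge1-\ell^{-0.3}}\big[z(\tau)-z(\sigma)-\Gamma_Y(\sigma)/2\big]\le h_0 .$$

Indeed, both maxima have mean at most $\chi_2(Y)$, and their Lipschitz constants are at most $1$ and $\sqrt2\,\ell^{-0.15}$.

If $R>-1+\ell^{-0.3}$, the first bound shows that the bracket in Eq. (5) exceeds $-\Gamma_Y(\sigma)/2$. For the other $\sigma$, the same follows from $z(\tau)>h_0$ and the second bound applied to $-\sigma$. Since $0<1-R\le2$ for $\sigma\ne\tau$, Eq. (5) is positive. Thus $(\tau,1)$ is the ground state of $(Y',g)$, up to the global flip.

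Outside another event of negligible probability, we have $\|Y\|\le3\sqrt N$, $|g|^2\le2N$, $|\langle Y\tau/N,g\rangle|\le3\ell^{0.55}$ and $|\langle Z,Z'-Z\rangle|\le1$. Then $|Y'-Y|$ and $|Z'-Z|$ are bounded, and $\langle Y,Y'-Y\rangle\le3a+3\ell^{0.55}$. Consequently,

$$\gamma(Y)\gamma(Z)\le e^{4a}\gamma(Y')\gamma(Z'),\qquad e^{4a}=N^{o(1)}.$$

For each fixed value of $(\tau,g)$, the map $(Y,Z)\mapsto(Y',Z')$ is a translation. Changing variables and summing over the values of $\tau$ proves the lemma. The factor $1/2$ for the global sign occurs on both sides. ∎

### C. Conditional law of the new couplings

Let $f_\sigma=\frac12\gamma\,\omega\,1_{\mathcal C_\sigma}$, and let $p_\sigma$ be its convolution with the Gaussian density of covariance $tI$. Under the weight $\omega$, the pair $(X,\tau)$ has density $p_\sigma(x)$. The triple $(X-A_\tau g,\tau,g)$ has density $p_\sigma(x+A_\sigma g)\gamma(g)$. Define

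$$s=s(x,\sigma)=A_\sigma^{\mathsf T}\nabla\ln p_\sigma(x)\in\mathbb R^N .$$

We call $(x,\sigma)$ *regular* if $|s|\le L$ and

$$p_\sigma(x+A_\sigma g)\,\gamma(g)\ge\tfrac17\,p_\sigma(x)\,\gamma_s(g)\tag{6}$$

for all $g$ outside a set of $\gamma_s$-measure at most $e^{-L^2}$.

**Lemma 5.** *The pairs that are not regular have $p$-mass $o(1)$.*

*Proof.* Let $\mathcal T$ be the sum over $\sigma$ of the total variations of the vector measures $A_\sigma^{\mathsf T}\nabla f_\sigma$. Differentiating the three factors of $f_\sigma$ and using Lemma 1, we find

$$\mathcal T\le\mathbb E|Y\tau|/N+\sqrt{2/N}\,\big(\sqrt N+C\sqrt N\ell^{5/2}\big)=o(L).$$

Convolution does not increase total variation, and $g$ is independent of $(Y,X,\tau)$. Hence

$$\mathbb E\big[\omega|s(X,\tau)|\big]\le\mathcal T,\qquad\mathbb E\big[\omega|\langle s(X,\tau),g\rangle|\big]\le\mathcal T.\tag{7}$$

Next let $p_\sigma^{(v)}(x)=\mathbb E_g\,p_\sigma(x+\sqrt vA_\sigma g)$, so that

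$$\partial_vp_\sigma^{(v)}=\tfrac12\operatorname{div}\big(A_\sigma A_\sigma^{\mathsf T}\nabla p_\sigma^{(v)}\big).$$

In this convolution, put the gradient on $f_\sigma$ and the divergence on the Gaussian kernel of covariance $tI$. A derivative of that kernel in a unit direction has $L_1$ norm at most $t^{-1/2}$. It follows that

$$\sum_\sigma\|p_\sigma^{(1)}-p_\sigma\|_1\le\tfrac12t^{-1/2}\sqrt{2/N}\,\mathcal T\le L/\sqrt K\to0.\tag{8}$$

For fixed $(x,\sigma)$, define

$$\psi(g)=\ln\frac{p_\sigma(x+A_\sigma g)}{p_\sigma(x)},\qquad\mathcal B=\{g:|\langle\nabla\psi(g),g\rangle|\le L\}.$$

Note that $\nabla\psi(g)=s(x+A_\sigma g,\sigma)$. After a translation in $x$, the second bound in Eq. (7) shows that $\int_{\mathcal B^c}e^\psi d\gamma$ has $p$-integral $o(1)$. Equation (8) shows the same for $|\int e^\psi d\gamma-1|$. Thus, outside $p$-mass $o(1)$,

$$|s|\le L,\qquad\int_{\mathcal B}e^\psi\,d\gamma\ge\tfrac12 .\tag{9}$$

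We show that Eq. (9) implies regularity. The function $p_\sigma$ is log-concave. As a Gaussian convolution, it also satisfies $\nabla^2\ln p_\sigma\succeq-I/t$. Therefore $D(g)=\langle s,g\rangle-\psi(g)$ is convex and nonnegative, $\nabla D(0)=0$, and $\nabla D$ is $(2/K)$-Lipschitz. Furthermore,

$$e^\psi\gamma=e^{|s|^2/2-D}\gamma_s .$$

Remove from $\mathcal B$ the points where $\langle s,g\rangle>3L^2$ or $e^{|s|^2/2-D}<1/6$. They contribute at most $e^{-L^2}+1/6$ to the integral in Eq. (9). The remaining set $\mathcal B'$ therefore satisfies $\gamma_s(\mathcal B')\ge e^{-L^2/2}/4$. On $\mathcal B'$, the co-coercivity inequality for smooth convex functions gives

$$|\nabla D(g)|^2\le\frac2K\langle\nabla D(g),g\rangle\le\frac{8L^2}K .$$

By Gaussian isoperimetry, all $g$ outside a set of $\gamma_s$-measure $e^{-L^2}$ lie within distance $3L$ of $\mathcal B'$. Over this distance, $D$ increases by at most $CL^2/\sqrt K=o(1)$. This proves Eq. (6). ∎

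Combining Lemmas 4 and 5, with $s=s(X,\tau)$, we obtain up to a negligible error

$$
\mathbb E\Big[\omega\,\Xi(X,g,\tau)\frac{\gamma_s(g)}{\gamma(g)}\,;\ (X,\tau)\text{ regular},\ z(\tau)>h_0\Big]\le N^{o(1)}\,\mathbb E\big[\Xi(X,g,\tau^+)\,;\ \tau_0^+=1\big].\tag{10}
$$

It remains to remove the shift $s$ and the restriction $z(\tau)>h_0$ when the test function is a polynomial.

### D. Decomposition into cells

Given $X$, let $\mu(\sigma)=\mathbb E[\omega\,1_{\{\tau=\sigma\}}\mid X]$, restricted to regular pairs. Put $\vartheta=K^{-1/8}$. We partition all but $e^{-1/\vartheta}$ of the mass of $\mu$ into *cells*. Each cell has a subspace $\mathcal U\subset\mathbb R^N$, and we write $v=v^\parallel+v^\perp$ for the decomposition along $\mathcal U$ and $\mathcal U^\perp$. We require that, for every unit vector $e$,

$$\mu\big(|\langle\hat\sigma^\perp,e\rangle|>\vartheta\ \text{ or }\ |\langle s^\perp,e\rangle|>L\vartheta\ \big|\ \text{cell}\big)\le e^{-1/\vartheta}.\tag{11}$$

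To construct a cell, start from all unassigned configurations and $\mathcal U=\{0\}$. If Eq. (11) fails, it fails for some $e\in\mathcal U^\perp$. Keep only the violating configurations, and add $e$ to $\mathcal U$. For each kept configuration, $|\hat\sigma^\parallel|^2+|s^\parallel|^2/L^2$ increases by more than $\vartheta^2$. This quantity is at most 2, so the process stops within $2/\vartheta^2$ steps.

We repeat the construction while the unassigned mass is at least $e^{-1/\vartheta}$. Each cell has mass at least $e^{-3K^{3/8}}$, and $\dim\mathcal U\le2K^{1/4}$. The choices are measurable if the directions are obtained by projecting a fixed countable dense set.

Let $\mathcal N$ be a nonempty symmetric set of unit vectors that contains an $\ell^{-0.05}$-net of the unit sphere of each $\mathcal U$. We can take $|\mathcal N|\le e^{\sqrt K}$. A configuration is called *good* if it belongs to a cell and

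$$|\hat\sigma^\perp|\ge\ell^{-0.05},\qquad|\langle s,\hat\sigma\rangle|\le1,\qquad|s^\parallel|\le\ell^{0.1}.\tag{12}$$

We claim that $\mathbb E[\omega\,;\ \tau\text{ good}]\to1$. If the first condition fails, then $\hat\tau$ is within $3\ell^{-0.05}$ of $\mathcal N$. This has probability $o(1)$ by Lemma 3.

For the other two conditions, differentiate the Gaussian kernel in $p_\sigma$. This shows that $s$ is the $\omega$-weighted conditional mean, given $(X,\tau)$, of

$$-\frac{Z\hat\tau}{\sqrt K}=\frac1{\sqrt{1+t}}\Big(\frac{\tilde J\hat\tau}{\sqrt K}-\frac{J\hat\tau}{\sqrt N}\Big),$$

where we used Eq. (1). The left-hand form gives $\mathbb E[\omega|\langle s,\hat\tau\rangle|]\le C/\sqrt K$, which handles the second condition. The right-hand form gives

$$\mathbb E\Big[\omega\max_{e\in\mathcal N}\langle s,e\rangle\Big]\le C+K^{-1/2}\,\mathbb E\max_{e\in\mathcal N}\langle\tilde Je,\hat\tau\rangle.\tag{13}$$

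Given $J$, each $\tilde Je$ is a centered Gaussian vector with covariance at most $2I$. Hence

$$\max_\sigma\big[\langle\tilde Je,\hat\sigma\rangle-\Gamma_J(\sigma)/\sqrt K\big]$$

has conditional mean at most $\sqrt2\,\chi_{\sqrt{2K}}(J)$ and is $\sqrt2$-Lipschitz in $\tilde J$. Maximizing over $e\in\mathcal N$ adds at most $CK^{1/4}$ to this bound. By Lemma 2 and Eq. (2), the right side of Eq. (13) is bounded. Since $|s^\parallel|\le2\max_{e\in\mathcal N}\langle s,e\rangle$, the claim follows.

### E. Moment matching

For a good configuration $\sigma$, put $e_1=\hat\sigma^\perp/|\hat\sigma^\perp|$ and write

$$s^\perp=s_1e_1+s_2e_2,$$

where $e_2\in\mathcal U^\perp$ is a unit vector orthogonal to $e_1$ and $0\le s_2\le L$. Equation (12) gives $|s_1|\le2\ell^{0.15}$. Let $x_i=\langle g,e_i\rangle$. The event

$$\mathcal E_\sigma=\big\{|\langle g,\hat\sigma^\parallel\rangle|\le h_0,\ |\langle g,s^\parallel\rangle|\le h_0\big\}$$

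depends only on $g^\parallel$ and has probability $1-o(1)$. We define

$$\Omega=\omega\,1_{\{\tau\text{ good}\}}1_{\mathcal E_\tau},$$

so that $\mathbb E\Omega\to1$.

Fix $j=\lceil108/\kappa\rceil$, and take the intervals $I_1=[9\ell^{0.45},9\ell^{0.45}+1]$ and $I_2=[s_2,s_2+1]$. For a univariate polynomial $Q$ of degree at most $j$, equivalence of norms and translation give

$$\Big|\int Q\,d\gamma\Big|\le C_jL^j\int_{I_i}|Q(x)|\,dx .$$

By the Hahn–Banach theorem, there is a function $q_i$ supported on $I_i$, with $|q_i|\le C_jL^j$, such that $\int Qq_i\,dx=\int Q\,d\gamma$ for all these $Q$. We set

$$k_\sigma(g)=\frac{q_1(x_1)}{\gamma(x_1)}\cdot\frac{q_2(x_2)}{\gamma(x_2)},$$

omitting the second factor when $s_2<1/L$. This signed weight has two properties.

*First, it is dominated by the weight in Eq. (10).* On $\mathcal E_\sigma$, the condition $x_1\in I_1$ implies $z(\sigma)\ge2h_0$. Also, $\gamma(x_i-s_i)\ge N^{-o(1)}$ on $I_i$, and $e^{\langle s^\parallel,g\rangle-|s^\parallel|^2/2}\ge N^{-o(1)}$ on $\mathcal E_\sigma$. Therefore

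$$1_{\mathcal E_\sigma}|k_\sigma(g)|\le N^{o(1)}\,1_{\{z(\sigma)>h_0\}}\frac{\gamma_s(g)}{\gamma(g)}.\tag{14}$$

When $s_2<1/L$, this holds outside the set $|x_2|>L$, which has negligible mass under $|k_\sigma|\gamma$.

*Second, it averages to one within a cell.* By moment matching, $k_\sigma-1$ has Hermite components only in degrees $m>j$. The three-term recurrence shows that the normalized Hermite polynomial of degree $m$ is at most $(1+|x|)^m$ in absolute value. Hence the component of degree $m$ has $L_2$ norm at most $C_jL^{2j}(4L)^m$. Directly from the definition, we also have $\mathbb E_gk_\sigma^2\le e^{L^2}$.

Let $O_\sigma$ be the matrix whose columns are the one or two vectors $e_i$ used in $k_\sigma$. For two such weights, the correlation of the components of degree $m$ is at most $\|O_\sigma^{\mathsf T}O_{\sigma'}\|^m$ times the product of their norms [22].

Fix a good $\sigma'$, and apply Eq. (11) to each column of $O_{\sigma'}$. Outside a fraction $2e^{-1/\vartheta}$ of the cell, every good $\sigma$ satisfies $\|O_\sigma^{\mathsf T}O_{\sigma'}\|\le4L^2\vartheta$. Here we used Eq. (12), and $s_2\ge1/L$ whenever $e_2$ is present. For these pairs,

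$$\big|\mathbb E_g(k_\sigma-1)(k_{\sigma'}-1)\big|\le C_jL^{4j}\sum_{m>j}(64L^4\vartheta)^m\le K^{-j/9}.$$

The other pairs contribute at most $2e^{L^2-1/\vartheta}$ to the average, which is negligible.

Let $\mathbf m(\sigma)$ be the vector of all multilinear monomials of degree at most 3, so that $|\mathbf m|^2\le N^3$. Given $(X,\xi)$, the set $\mathcal A$ is fixed. Within a cell, the events $\mathcal E_\sigma$ depend on $g^\parallel$ and the weights $k_\sigma$ depend on $g^\perp$. Expanding the square therefore gives

$$\mathbb E_g\Big|\sum_{\sigma\text{ good}}\mu(\sigma\mid\text{cell})\,1_{\mathcal A}(\sigma)1_{\mathcal E_\sigma}(k_\sigma-1)\,\mathbf m(\sigma)\Big|^2\le2N^3K^{-j/9}.$$

The polynomial $P(\sigma,1)$ is the inner product of $\mathbf m(\sigma)$ with a vector of norm at most $2N^{5/2}$. That vector may depend on $g$, but it does not depend on $\sigma$. Applying the Cauchy–Schwarz inequality and summing over the cells, we obtain

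$$\big|\mathbb E\big[\Omega\,1_{\mathcal A}(\tau)P(\tau,1)\,(k_\tau(g)-1)\big]\big|\le3N^4K^{-j/18}\le3N^{-2}.\tag{15}$$

By Eq. (15), we may insert $k_\tau(g)$ on the left side of Eq. (3). We then take absolute values and apply Eqs. (14) and (10), conditionally on $\xi$, with $\Xi=1_{\mathcal A}|P(\cdot,1)|$. This proves Eq. (3) for the plus sign. The minus sign follows from the symmetry $(g,\sigma_0)\mapsto(-g,-\sigma_0)$, which preserves $\Omega$. ∎

## V. Conclusions and discussions

We proved that finding the ground state of the zero-field Gaussian SK model requires $N^{2-o(1)}$ linear observations, however they are designed. For this model, the result answers the question raised at the end of Ref. [1] at the level of exponents, and confirms the value $z=2$ expected in Ref. [5]. The same cost is needed to come within an energy $N^{o(1)}$ of the optimum.

Several questions remain open.

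- The proof loses a factor $N^{o(1)}$. It does not decide whether a positive fraction, or even almost all, of the $d$ possible observations is necessary.
- We do not claim that the trade-off in Theorem 1 is sharp when $\Delta$ is a positive power of $N$.
- Our statement for sparse couplings is a worst-case bound. The average case for the Bernoulli–Gaussian prior of Ref. [1] with $\rho<1$ would require the cavity inequality on a diluted graph.
- The observations considered here are classical. Queries in quantum superposition are not covered.

## Appendix A: Detailed derivation of Lemma 1

For $J\in\mathcal C_\sigma$, put $W_{ij}=J_{ij}\sigma_i\sigma_j$ and $h_i=N^{-1/2}\sum_jW_{ij}\ge0$. Flipping a set $T$ costs

$$2\sum_{i\in T}h_i-\frac4{\sqrt N}W(T)\ge0,\qquad W(T)=\sum_{i<j;\ i,j\in T}W_{ij}.\tag{A1}$$

Let $J_S$ denote the principal submatrix on $S$. For a large constant $C_0$, concentration and union bounds show that the following hold with probability at least $1-N^{-9}$.

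- For all $|S|\le k\le N$, we have $\|J_S\|\le C_0\sqrt{k\Lambda_k}$.
- For all disjoint $S_1,S_2$ of equal size $m\ge C_0\ell$, at least half of the entries in $S_1\times S_2$ satisfy $|J_{ij}|\ge1/2$.

Call this event $\mathcal O$.

We first bound $n(x)=\#\{i:h_i\le x\}$ on $\mathcal O$. Suppose that $n(x)\ge2m$ with $m\ge C\ell$. Choose disjoint sets $S_1,S_2$, each consisting of $m$ such sites, and put $S=S_1\cup S_2$. Let $1/m\le\alpha\le1/2$. Form $T_1$ by keeping each site of $S_1$ with probability $\alpha$, and put $y_i=\sum_{j\in T_1}W_{ij}$. Form $T_2$ by keeping each $i\in S_2$ with $y_i>0$ with probability $\alpha$.

At least $m/4$ rows $i\in S_2$ have at least $m/4$ entries of size at least $1/2$ in $S_1$. For these rows, symmetrization and Khintchine's inequality give $\mathbb E|y_i|\ge c_0\sqrt{\alpha m}$. Also, $\sum_{i\in S_2}\mathbb Ey_i\ge-\alpha m\|J_S\|$. Each of $\mathbb EW(T_1)$ and $\mathbb EW(T_2)$ is at least $-\alpha^2m\|J_S\|/2$. The couplings between $T_1$ and $T_2$ contribute $\frac\alpha2\sum_{i\in S_2}\mathbb E(|y_i|+y_i)$. Hence

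$$\mathbb EW(T_1\cup T_2)\ge c_0(\alpha m)^{3/2}-C\alpha^2m^{3/2}\Lambda_m^{1/2}.$$

By Eq. (A1), the left side is at most $\alpha mx\sqrt N$. Taking $\alpha$ to be a small constant times $1/\Lambda_m$ yields $m\le CNx^2\Lambda_m$. Since $k\Lambda_k\ge\ell$, and $\Lambda_m\le\Lambda_k$ for $m\ge k$, we conclude that on $\mathcal O$

$$n(2x_k)\le Ck\Lambda_k^2,\qquad x_k=2C_0\sqrt{k\Lambda_k/N}.\tag{A2}$$

We next apply the divergence theorem to a vector field that raises the small local fields. Define

$$x=x(J)=\max\Big\{x_k,\ \frac2{\sqrt N}\max_{|S|\le k}\|J_S\|\Big\}.$$

This function is $C/\sqrt N$-Lipschitz and equals $x_k$ on $\mathcal O$. On $\mathcal C_\sigma$, put

$$\eta_i=\min\{1,(2-h_i/x)_+\},\qquad v_{ij}=\sigma_i\sigma_j(\eta_i+\eta_j)/\sqrt N .$$

On the facet associated with $T$, the inward unit normal $\mathbf n$ has entries $\sigma_i\sigma_j/\sqrt{|T|(N-|T|)}$ on the pairs cut by $T$, and zero elsewhere. Thus

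$$\langle v,\mathbf n\rangle\ge(2|T|)^{-1/2}\sum_{i\in T}\eta_i\ge0 .$$

On this facet, Eq. (A1) is an equality. If $k/2<|T|\le k$, it gives $\sum_{i\in T}h_i\le|T|\,\|J_T\|/\sqrt N\le|T|x/2$. At least half of the sites in $T$ then have $\eta_i=1$, and so $\langle v,\mathbf n\rangle\ge\sqrt k/4$.

Inside the cone, direct differentiation gives

$$\langle v,J\rangle=\sum_i\eta_ih_i\le2x\,n(2x),\qquad|\operatorname{div}v|\le C\,n(2x)/x .$$

Summing the Gaussian divergence theorem over the distinct cones and using Eq. (A2), we obtain

$$\sqrt k\,\nu_k\le C\,\mathbb E\big[n(2x)(x+1/x)\big]\le C\sqrt{kN}\,\Lambda_k^{3/2}.$$

The complement of $\mathcal O$ contributes $o(1)$, because $n\le N$, $1/x\le C\sqrt N$ and $\mathbb Ex^2\le C$. This proves the bound on $\nu_k$. Summing over powers of two gives the bound on the total area. ∎

## Appendix B: Detailed derivation of Lemmas 2 and 3

*Proof of Lemma 2.* For a nonempty set $\mathcal D$ of configurations and a standard Gaussian $J'$, define

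$$w_1(\mathcal D)=\mathbb E\max_{\mathcal D}z(\sigma),\qquad w_2(\mathcal D)=\mathbb E\max_{\mathcal D}H_{J'}(\sigma)/\sqrt N .$$

The two processes have increments of variance $2(1-R)$ and $1-R^2$, respectively. Choose a maximal family $\sigma^1,\dots,\sigma^n\in\mathcal D$ with pairwise $|R|\le0.9$. Sudakov's inequality gives $\sqrt{\ln n}\le Cw_2(\mathcal D)$.

The set $\mathcal D$ is covered by the $2n$ subsets having overlap greater than $0.9$ with one of the $\pm\sigma^i$. Within each subset all overlaps are positive, so $2(1-R)\le2(1-R^2)$. The Sudakov–Fernique inequality on each subset, followed by concentration, gives

$$w_1(\mathcal D)\le C_1\big(1+w_2(\mathcal D)\big).$$

Now put $b'=2C_1b$ and $\delta(J)=\mathbb E_{J'}F(J+b'J'/\sqrt N)-F(J)$. Then

$$\mathbb E\delta=\big(\sqrt{1+b'^2/N}-1\big)\mathbb EF\le Cb^2 .$$

For $\mathcal D_m=\{\sigma:\Gamma_J(\sigma)\le mb\}$, we have $b'w_2(\mathcal D_m)\le mb+\delta$. Hence $w_1(\mathcal D_m)\le C_1+m/2+\delta/(2b)$. Let $\zeta_m=\max_{\mathcal D_m}z-w_1(\mathcal D_m)$, which is sub-Gaussian with variance parameter 1. Then

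$$\max_\sigma\big[z(\sigma)-\Gamma_J(\sigma)/b\big]\le\max_{m\ge1}\big[\max_{\mathcal D_m}z-(m-1)\big]\le C+\frac\delta{2b}+\sum_{m\ge1}\Big(\zeta_m-\frac m2\Big)_+ .$$

Taking expectations proves the lemma. ∎

*Proof of Lemma 3.* Extend $\phi$ to $\mathbb R^N$ by the same formula. Let $\mathcal L$ be the convex hull of $\{\phi(\sqrt Ne):e\in\mathcal N\}$, and let $r(y)$ be $y$ minus its nearest point in $\mathcal L$. Put

$$\lambda(y)=\min\{1,\epsilon\sqrt N/|r(y)|\},\qquad\Psi(y)=\lambda(y)r(y).$$

Both $r$ and the projection onto a ball are 1-Lipschitz. Hence $\Psi$ is 1-Lipschitz, and $|\Psi|\le\epsilon\sqrt N$. For a unit vector $e$, we have $|\phi(\tau)-\phi(\sqrt Ne)|\le\sqrt N|\hat\tau-e|$. It therefore suffices to show that $\mathbb E\lambda(\phi(\tau))\to0$.

By Eq. (1), $Y=(J+\sqrt t\tilde J)/\sqrt{1+t}$. Given $J$, the map $\Psi$ is fixed, and $\Psi(\phi(\tau))$ is a function of $Y$ that is constant on each cone. Its jump across a facet with $|T|\le k$ is at most $2\min\{\sqrt k,\epsilon\sqrt N\}$.

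We integrate by parts in $\tilde J$ and then average over $J$. The averaging turns the conditional density of $Y$ on the facets into $\gamma$. With $k\le N$ ranging over powers of two, Lemma 1 gives

$$\mathbb E\langle\tilde J,\Psi(\phi(\tau))\rangle\le2\sqrt t\sum_k\nu_k\min\{\sqrt k,\epsilon\sqrt N\}\le C\sqrt{\epsilon KN}.\tag{B1}$$

In the last step we bounded the minimum by the geometric mean.

On the other hand, Eq. (1) gives

$$\langle\tilde J,r(\phi(\tau))\rangle\ge\frac{\sqrt t\,F(Y)-\langle Z,\phi(\tau)\rangle}{\sqrt{1+t}}-\max_{e\in\mathcal N}\langle\tilde J,\phi(\sqrt Ne)\rangle .$$

Here $Z$ is independent of $\tau$, and $\tilde J$ is independent of $\mathcal N$. Also, $\operatorname{Var}F\le N/2$. The right side is therefore at least $c_0\sqrt{KN}$, minus an error whose mean absolute value is at most $C\sqrt NK^{1/4}$. Multiplying by $\lambda\in[0,1]$ and comparing with Eq. (B1), we find

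$$\mathbb E\lambda(\phi(\tau))\le C\big(\sqrt\epsilon+K^{-1/4}\big)\to0 .\qquad∎$$
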